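# Order Barriers for Multi-Scale Input Smoothing in Parameter Estimation with Discontinuous Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Smoothing a discontinuous input before fitting a differential equation biases the estimated parameters. Multi-scale methods try to remove this bias by combining several smoothed inputs. We ask how much each one is worth when both the inputs and the predictor are chosen as well as possible. For a step input and $N$ smoothed inputs of slope at most $1/h$, we prove that the minimax parameter error has exact order $h^{\kappa N}$, and we determine $\kappa\in\{1,2,3,4,5\}$. Models that are affine in the input have $\kappa=2$ if overshoot is forbidden and $\kappa=3$ if it is allowed on one side. With symmetric overshoot, $\kappa=4$ up to exactly half the jump height and $\kappa=5$ beyond it. General smooth models have $\kappa=1$. The lower bounds cover adaptive and randomized methods with arbitrary predictors. They are attained by fixed inputs and a linear predictor.

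## 1. Introduction

Many estimation methods fit a smooth surrogate in place of a non-smooth problem. For dynamical systems driven by switching signals, the surrogate is obtained by smoothing the input. HADES-NN learns a smooth input with a neural network (Jo et al., 2025). Deep Predictor–Corrector Networks (DePCoN) use a hierarchy of heat-kernel smoothings, and a predictor carries the estimates toward the unsmoothed problem (Gu et al., 2026).

A hierarchy of this kind raises a design question. Suppose that the model can be run with $N$ inputs of a prescribed smoothness. Which inputs should be used, and how accurately can any predictor then recover the parameter of the unsmoothed problem?

In this paper, we answer the question for step inputs. Each smoothed input is worth exactly $\kappa$ orders of accuracy. The number $\kappa$ depends on the degree $d$ of the model in its input and on the interval $I=[m,M]$ of admissible input values.

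Consider a jump, in either direction, between levels $a<b$. Call a level *free* if it lies in the interior of $I$, and define the cross-ratio
$$\rho=\frac{(a-m)(M-b)}{(b-m)(M-a)}.$$
Table 1 assigns an exponent to the jump. The exponent $\kappa$ of the input is the smallest exponent of its jumps.

**Table 1.** Orders of accuracy gained per smoothed input.

| Degree in the input | No free level | One free level | Two free, $\rho\le 1/9$ | Two free, $\rho>1/9$ |
|---|---|---|---|---|
| $d=1$ | 2 | 3 | 4 | 5 |
| $d=2$ | 1 | 2 | 2 | 2 |
| $d=3$ | 1 | 1 | 2 | 2 |
| $d\ge4$, or general smooth | 1 | 1 | 1 | 1 |

## 2. Related Works

The closest work analyzes a prescribed smoothing. Jo et al. (2025) prove that the HADES-NN estimates converge. Gu et al. (2026) bound the error of a heat-smoothed minimizer by $O(\|S_\tau-S\|_{L^2}^{1/2})$, for a continuous-time loss and under a weaker growth condition than ours. For a step input and $h=\sqrt\tau$, this is $O(h^{1/4})$. Jo (2026) studies minimizing branches when the objective itself is heat-smoothed.

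Two classical devices reduce smoothing bias. One is to impose moment conditions on the kernel (Tornberg and Engquist, 2004). The other is Richardson extrapolation in a regularization parameter (Bach, 2021). Our predictor is a Richardson rule, but for $\kappa\ge2$ it varies the shape of the transition at a fixed width.

Order barriers caused by positivity are known in neighboring problems. Pasini et al. (2008) show that a bounded quantum $\pi$-pulse cannot reproduce an instantaneous one to second order. Beauchard et al. (2024) trace the order barriers of splitting methods to sign-definite terms from control theory, and construct schemes using controllability of a truncated free system. We use both of these ideas. We also use the relation between planar signatures and moments (Boedihardjo et al., 2014), a form of the existence of nonsingular controls (Sontag, 1992), and Bakhvalov's averaging method for lower bounds (see Traub et al., 1988).

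To our knowledge, the exponents in Table 1, the threshold $1/9$, and the law $h^{\kappa N}$ are new.

## 3. Main Results

### 3.1 The Exact Value of a Smoothing Scale

Let $\mathcal E_N(h)$ be the smallest worst-case parameter error achievable with $N$ inputs that take values in $I$ and have slope at most $1/h$. The worst case is over a class of identifiable models with $r$ derivatives bounded by $R$. Section 4.1 gives the definitions.

**Theorem 3.1.** *Fix the step input $S$, the interval $I$, the degree $d$, and $N\ge1$. Let $r\ge 11N$ and let $R$ be sufficiently large. There are $c,C,h_0>0$ such that*
$$c\,h^{\kappa N}\le \mathcal E_N(h)\le C\,h^{\kappa N},\qquad 0<h<h_0 .$$
*The upper bound is attained by $\hat p=\sum_{n=1}^N W_np_n$, where $p_n$ is a least-squares fit with a $C^\infty$ input $u_n$. The inputs and weights do not depend on the model in the class or on the data.*

In particular, no single smoothing has worst-case bias $o(h^5)$, whether it comes from a kernel or a neural network. Every further smoothed input adds as many orders as the first.

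### 3.2 A Sharp Overshoot Threshold

Let $S$ switch between $0$ and $1$, and consider models $F=f(y,p)+S\,g(y,p)$, such as Lotka–Volterra systems with on–off harvesting. For $I=[-\sigma,1+\sigma]$ we have $\rho=\sigma^2/(1+\sigma)^2$, so
$$\mathcal E_N(h)\asymp\begin{cases}h^{2N},&\sigma=0,\\ h^{4N},&0<\sigma\le 1/2,\\ h^{5N},&\sigma>1/2.\end{cases}$$
If the input must remain nonnegative but may exceed $1$, the rate is $h^{3N}$. Thus an arbitrarily small two-sided overshoot doubles the order, and the last order becomes available exactly when the overshoot exceeds 50%.

### 3.3 Suboptimality of the Heat-Kernel Hierarchy

Following Gu et al. (2026), extend $S$ by zero and put $S_\tau=K_\tau*S$, where $K_\tau(t)=(4\pi\tau)^{-1/2}e^{-t^2/4\tau}$.

**Proposition 3.2.** *In the setting of Theorem 3.1, let $d=1$ and $0\in I$. If the inputs are $S_{\tau_n}$ with $\tau_n=nh^2/N$, $1\le n\le N$, then every predictor has worst-case error at least $c\,h^{N+1}$ for small $h$.*

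For $N\ge2$, this is worse than the rate $h^{2N}$ available without any overshoot.

## 4. Methodology

### 4.1 Description of the model class and the admissible schemes

Let $I$ be a compact interval. Let $S:[0,T]\to I$ be a step function with finitely many jumps $s_j\in(0,T)$, and at least one. Fix observation times $0\le t_1<\dots<t_{N_{\rm o}}=T$, none at a jump, and a compact box $P\subset\mathbb R^{d_p}$ with nonempty interior. For an input $u$, define
$$\dot y_u=F(y_u,p,u(t)),\quad y_u(0)=0,\qquad L_u(p)=\frac1{N_{\rm o}}\sum_i\|y_u(t_i;p)-y_{\rm o}(t_i)\|^2 .$$

**Assumption 4.1** (Model class). The model $F$ and the data $y_{\rm o}$ satisfy the following.

1. The state dimension $d_y$ and the norms $\|y_{\rm o}(t_i)\|$ are at most $R$.
2. $F$ is smooth on $\mathbb R^{d_y}\times\mathbb R^{d_p}\times I$, with $\|F\|_{C^r}\le R$. It is a polynomial of degree at most $d$ in its last argument. The value $d=\infty$ imposes no such restriction.
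3. There is $p_{\rm o}\in P$, at distance at least $1/R$ from $\partial P$, with $L_S(p)\ge L_S(p_{\rm o})+\|p-p_{\rm o}\|^2/R$ on $P$.

A *scheme* knows $S$, the class, and the data. It successively chooses inputs $u_1,\dots,u_N:[0,T]\to I$ with Lipschitz constant at most $1/h$. After choosing $u_n$, it receives $y_{u_n}(t;p)$ for all $t\in[0,T]$ and all $p\in P$. It has no other access to $F$. Finally it returns an estimate $\hat p$. Each choice may be any measurable function of the earlier answers and a random seed. We set
$$\mathcal E_N(h)=\inf_{\text{schemes}}\ \sup_{(F,y_{\rm o})}\ \mathbb E\|\hat p-p_{\rm o}\| .$$

DePCoN's training loss also contains the unsmoothed level $\tau_0=0$, so the full algorithm is not a scheme in this sense. Our bounds measure what the smoothed levels can supply on their own.

### 4.2 Generation of the smoothed inputs

We set $u_n=S$ outside the windows $[s_j-\eta,s_j+\eta]$, where $\eta$ is a large fixed multiple of $h$. Inside a window,
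$$u_n(t)=S(s_j-)+\big(S(s_j+)-S(s_j-)\big)\,\phi_{j,c_n}\big((t-s_j)/\eta\big).\tag{1}$$
Here $c_1,\dots,c_N$ are distinct fixed numbers close to $1$, and the profiles $\phi_{j,c}$ come from Lemma B.3. To high order, such a window acts like the true jump followed by the flow of a single vector field for time $c\eta^\kappa$.

When $\kappa=1$, we instead use one smooth monotone profile with half-widths $c_n\eta$.

### 4.3 Development of the corrector and the predictor

The corrector computes any $p_n\in\arg\min_P L_{u_n}$. The predictor extrapolates to $c=0$:
$$\hat p=\sum_{n=1}^NW_np_n,\qquad W_n=\prod_{i\ne n}\frac{c_i}{c_i-c_n}.\tag{2}$$

## 5. Conclusion

A smoothed input is worth between one and five orders of accuracy. The exact number is fixed by the degree of the model in its input and by the room available for overshoot. With suitable inputs, neither adaptivity nor a nonlinear predictor improves the rate.

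These are worst-case statements for fixed $N$ and exact fits. The weights (2) may be large, and we make no claim about optimization cost or about performance at moderate $h$.

## A. Preliminaries

Constants may depend on everything fixed in Theorem 3.1 and Section 4.1. They do not depend on $h$, the scheme, or the member of the class.

### A.1 Normalization of a jump

Shift time and change the input variable affinely, so that the jump is the Heaviside function $H$ and $I=[-\sigma_-,1+\sigma_+]$. This preserves $d$ and $\rho$.

Let $g_-(u)=u$ if $\sigma_-=0$, and $g_-(u)=u^2$ otherwise. Let $g_+(u)=1-u$ if $\sigma_+=0$, and $g_+(u)=(1-u)^2$ otherwise. Both are nonnegative on $I$. The exponent in Table 1 is $1$ exactly when $\deg g_-+\deg g_+\le d$. Among the other cases, it is $2$ exactly when both degrees are at most $d$.

Given a primitive $\beta$ of $u$, put $\alpha=t-\beta$. For $u=H$ we take $\beta=t_+$, and we call this planar path *the corner*.

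If both levels are free, put $\rho_\pm=\sigma_\pm/(1+\sigma_\pm)$, so that $\rho=\rho_-\rho_+$, and define
$$\lambda=\sqrt{\rho_-/\rho_+},\qquad \theta=\beta+\lambda\alpha,\qquad x=\beta-\lambda\alpha,\qquad \Lambda=\frac{1+\sqrt\rho}{1-\sqrt\rho}.$$
The condition $u\in I$ says that $\dot\beta+\rho_-\dot\alpha\ge0$ and $\dot\alpha+\rho_+\dot\beta\ge0$. Equivalently,
$$|\dot x|\le\Lambda\dot\theta.\tag{3}$$
The corner becomes $x=|\theta|$, and $\Lambda>2$ exactly when $\rho>1/9$.

The function $t=\alpha+\beta$ increases along both extreme rays of the cone (3). Hence any graph $x(\theta)$ with $|dx/d\theta|<\Lambda$ can be parametrized by $t$, and it then comes from an input with values in the interior of $I$.

### A.2 Signatures

Let $d<\infty$. We work in the algebra of words in $e_0,\dots,e_d$, with words longer than $k$ set to zero. Let $\mathfrak g$ be the Lie algebra generated by the letters. Let $\mathfrak g_0$ be the ideal generated by $e_1,\dots,e_d$. It consists of the elements with zero $e_0$-coefficient.

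A *profile* is a piecewise continuous function $\phi:[-1,1]\to I$. Its *signature* $E_k(\phi)$ is the terminal value of
$$\dot E=E\,X(\phi(t)),\qquad E(-1)=1,\qquad X(u)=\sum_{i=0}^du^ie_i .$$
The coefficients of $E_k(\phi)$ are the iterated integrals of the path $\int(1,\phi,\dots,\phi^d)\,dt$. Signatures of paths lie in $\exp\mathfrak g$ and multiply under concatenation. They are invariant under reparametrization and transform covariantly under linear maps.

The *defect* of $\phi$ is
$$D_k(\phi)=\log\big(E_k(H)^{-1}E_k(\phi)\big)\in\mathfrak g_0 .$$
We call $\phi$ *$k$-regular on* an open set $\Omega$ if the differential of $D_k$ at $\phi$ maps $C_c^\infty(\Omega)$ onto $\mathfrak g_0$. The defect and its derivatives in fixed smooth directions are continuous under bounded $L^1$ convergence, because iterated integrals are.

**Lemma A.1.** *Let $d=1$ and $2\le k\le4$.*

*(i) Two Lipschitz graphs $x(\theta)$ with the same endpoints have the same signature through level $k$ if their moments $\int\theta^ix^j\,d\theta$ agree for $i\ge0$, $j\ge1$, $i+j\le k-1$.*

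*(ii) Put $\beta(t)=\int_{-1}^t\phi$. If no nonzero polynomial of degree at most $k-2$ vanishes on $\{(t,\beta(t)):t\in\Omega\}$, then $\phi$ is $k$-regular on $\Omega$.*

*Proof.* The coefficients of the Lyndon words of length at most $k$ are global coordinates on $\exp\mathfrak g$. This follows from the triangularity of the Lyndon basis (Reutenauer, 1993, Theorem 5.1). On two letters, the Lyndon words of length at most four are $e_0$, $e_1$, and the words $e_0^{i+1}e_1^j$ with $j\ge1$. For a graph over $[\theta_0,\theta_1]$, the last word has coefficient
$$\int_{\theta_0}^{\theta_1}\frac{(\theta-\theta_0)^i\,(x(\theta_1)-x(\theta))^j}{i!\,j!}\,d\theta .$$
This proves (i). It also shows that $\beta(1)$ and the moments $\int t^i\beta^j\,dt$ are coordinates on $E_k(H)\exp\mathfrak g_0$.

A covector annihilating the differential therefore gives a number $a$ and a polynomial $Q$ of degree at most $k-2$ such that
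$$a\,\xi(1)+\int Q(t,\beta)\,\xi\,dt=0\qquad\text{for all }\ \xi=\int_{-1}^t\psi,\ \ \psi\in C_c^\infty(\Omega).$$
Taking $\xi\in C_c^\infty(\Omega)$ gives $Q=0$. Then $a=0$, so the covector vanishes. ∎

## B. Convergence of the predictor at order $h^{\kappa N}$

**Purpose of the analysis.** We prove the upper bound of Theorem 3.1. In Lemmas B.1 and B.3, we fix a jump whose exponent is $k_0+1\ge2$. The proof has four steps.

**Step B.1 (Matching the jump).** We find a regular profile with no defect through level $k_0$ (Lemma B.1).

**Step B.2 (Aligning the defects).** We deform it into smooth profiles whose defects are multiples of one element (Lemmas B.2 and B.3).

**Step B.3 (Extrapolating minimizers).** We show that (2) has order $N$ along a smooth one-parameter perturbation (Lemma B.4).

**Step B.4 (From signatures to flows).** We identify the perturbation parameter as $c\eta^\kappa$.

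**Lemma B.1.** *There are a profile $\phi_0$ with $D_{k_0}(\phi_0)=0$ and an open set $\Omega\subset(-1,1)$ on which $\phi_0$ is continuous, $k_0$-regular, and valued in the interior of $I$.*

*Proof.* **Exponent 2.** Let $\Gamma(u)=(u,\dots,u^d)$. The point $(\Gamma(0)+\Gamma(1))/2$ is interior to the convex hull of $\Gamma(I)$. Otherwise a supporting hyperplane would give a nonzero polynomial of degree at most $d$ that is nonnegative on $I$ and vanishes at $0$ and $1$. It would be divisible by $g_-g_+$, whose degree exceeds $d$.

We can therefore write this point as a finite convex combination of points $\Gamma(u)$ that gives positive weight to $d$ distinct interior values $u$. The corresponding step profile has $D_1=0$. It is regular on the intervals carrying these $d$ values, because the associated vectors $X'(u)$ span the same space as $e_1,\dots,e_d$.

**Exponents 3 and 4.** Take $\phi_0=H$, and let $\Omega$ consist of the half-intervals on which its level is free. No nonzero constant vanishes on one leg of the corner, and no nonzero affine function vanishes on both legs. Apply Lemma A.1(ii).

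**Exponent 5.** Here $\Lambda>2$. We seek an even graph $x=|\theta|+v(|\theta|)$ with $v$ compactly supported. By Lemma A.1(i) and symmetry, it matches the corner through level four if
$$\int v=\int\theta^2v=\int(2\theta v+v^2)=0,\qquad J(v):=\int\Big(\theta v^2+\frac{v^3}3\Big)=0,\tag{4}$$
where all integrals are over $(0,\infty)$.

Fix $1<\mu_1<\Lambda-1$. For $\mu\in[1/2,\mu_1]$, the function $v_\mu=-(1-\mu\theta)_+$ is supported in $[0,2]$, and
$$J(v_\mu)=\frac{1-\mu}{12\mu^2}.$$
This changes sign on $[1/2,\mu_1]$. We now enforce the other three conditions while changing $J$ arbitrarily little.

Choose $\psi_0,\psi_1,\psi_2\in C_c^\infty(2,4)$ with $\int\theta^i\psi_j=\delta_{ij}$ for $0\le i,j\le2$. Put
$$w_j(\theta)=\frac1K\sum_{l=0}^{K-1}2^{-(j+1)l}\,\psi_j(2^{-l}\theta).$$
The summands have disjoint supports. Hence $\int\theta^iw_j=\delta_{ij}$, while $\|w_j\|_{C^1}$ and $\int\theta w_j^2$ are $O(1/K)$.

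Set $v=v_\mu+w$, where $w=\sum_j a_jw_j$, $a_0=-\int v_\mu$, and $a_2=-\int\theta^2v_\mu$. The first two conditions in (4) hold. The third becomes
$$a_1=-\tfrac12\int(2\theta v_\mu+v_\mu^2)-\tfrac12\int w^2 .$$
For large $K$, the right side is a contraction in $a_1$ on a fixed bounded interval. Its fixed point is continuous in $\mu$, and $J(v)=J(v_\mu)+O(1/K)$ uniformly. The intermediate value theorem gives a $\mu$ with $J(v)=0$.

The absolute slopes of the graph are $1+\mu$ or $1+O(1/K)$, and both are below $\Lambda$. Return to the coordinates $(t,\beta)$, take a large symmetric time interval, and rescale it to $[-1,1]$. By Section A.1, this gives an interior-valued profile with $D_4=0$.

The graph contains segments of both lines $x=\pm\theta$, as well as the point $(\theta,x)=(0,-1)$. So no nonzero polynomial of degree at most two vanishes on it. Lemma A.1(ii) gives regularity on the complement of its three kinks. ∎

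**Lemma B.2.** *Let $k\ge1$, and let $\Delta\subset(-1,1)$ be an open interval. There is a smooth function $\overline\Delta\to(0,1)$ such that every profile equal to it on $\Delta$ is $k$-regular on $\Delta$.*

*Proof.* For a function $\phi$ on any bounded interval, with running signature $E(t)$ and terminal signature $E$, variation of constants gives
$$dE[\psi]\,E^{-1}=\int\psi(t)\operatorname{Ad}_{E(t)}X'(\phi(t))\,dt .$$
Let $\mathcal V(\phi)\subset\mathfrak g_0$ be the image of this map. Among step functions with values in $(0,1)$, on intervals of any length, choose one that maximizes $\dim\mathcal V$.

Appending further steps cannot enlarge $\mathcal V$. Hence $\operatorname{Ad}_E^{-1}\mathcal V$ contains the span $\mathcal W$ of all $\operatorname{Ad}_GX'(u)$, where $u\in(0,1)$ and $G$ is a finite product of elements $\exp(tX(u'))$ with $t\ge0$ and $u'\in(0,1)$.

Differentiating in $t$ shows that $\mathcal W$ is stable under every $\operatorname{ad}X(u')$, and hence under every $\operatorname{ad}e_i$. It also contains $e_1,\dots,e_d$. Thus $\mathcal W=\mathcal V=\mathfrak g_0$.

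Rescaling time acts by an automorphism that preserves $\mathfrak g_0$, and surjectivity survives a small mollification. It also survives concatenation on either side, since $\mathfrak g_0$ is an ideal. ∎

**Lemma B.3.** *For every $k$, there is $A\in\mathfrak g_0$, containing no words of length at most $k_0$, with the following property. For each $c$ near $1$, some smooth profile $\phi_c$, equal to $H$ near $\pm1$, satisfies*
$$E_k(\phi_c)=E_k(H)\exp(cA).$$

*Proof.* By truncation, it suffices to treat $k\ge k_0$. Take $\phi_0$ and $\Omega$ from Lemma B.1. Choose finitely many $\psi_i\in C_c^\infty(\Omega)$ whose images under the differential of $D_{k_0}$ form a basis. Then $a\mapsto D_{k_0}(\phi_0+\sum a_i\psi_i)$ has a nondegenerate zero at $a=0$.

Mollification and convex interpolation give a smooth $I$-valued profile $\tilde\phi$ such that:

- it is as close as we wish to $\phi_0$ in $L^1$, and uniformly on the supports of the $\psi_i$;
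- it equals $H$ near $\pm1$;
- it equals the function of Lemma B.2 on a short interval $\Delta$ disjoint from those supports.

The nondegenerate zero persists under this perturbation. So, for some small $a$, the profile $\phi_1=\tilde\phi+\sum a_i\psi_i$ is $I$-valued and has $D_{k_0}(\phi_1)=0$.

Put $A=D_k(\phi_1)$. The profile $\phi_1$ is $k$-regular on $\Delta$. By the submersion theorem, small smooth perturbations supported in $\Delta$ realize every defect near $A$, including $cA$ for $c$ near $1$. ∎

**Lemma B.4.** *Write $Y_u(p)=(y_u(t_i;p))_i$. Let $Y(p,\epsilon)$ be uniformly bounded in $C^{N+2}(P\times[-\epsilon_0,\epsilon_0])$, with $Y(\cdot,0)=Y_S$. Suppose that, for a small $\epsilon>0$,*
$$\|Y_{u_n}-Y(\cdot,c_n\epsilon)\|_{C^1(P)}=O(\epsilon^N),\qquad 1\le n\le N.$$
*Then the predictor (2) satisfies $\|\hat p-p_{\rm o}\|=O(\epsilon^N)$.*

*Proof.* Let $\ell(p,\epsilon)$ be the loss formed from $Y$. Assumption 4.1 gives $\nabla_p^2\ell(p_{\rm o},0)\succeq2/R$. Hence $\nabla_p^2\ell\succeq1/R$ on a ball of fixed radius about $p_{\rm o}$, for small $\epsilon$. The implicit function theorem gives a critical point $\pi(\epsilon)$ in this ball, with $\pi(0)=p_{\rm o}$ and uniformly bounded $C^N$ norm.

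Since $L_{u_n}=L_S+O(\epsilon)$ on $P$, quadratic growth places every global minimizer $p_n$ inside the ball. Thus $\nabla L_{u_n}(p_n)=0$, and so $\nabla_p\ell(p_n,c_n\epsilon)=O(\epsilon^N)$. Strong convexity gives $p_n=\pi(c_n\epsilon)+O(\epsilon^N)$.

The weights satisfy $\sum W_n=1$ and $\sum W_nc_n^i=0$ for $0<i<N$. Taylor's formula for $\pi$ finishes the proof. ∎

**Proof of the upper bound in Theorem 3.1.** Only finitely many fixed smooth profiles are used. So $\eta=C_0h$ gives slopes at most $1/h$ when $C_0$ is large. For small $h$, the windows are disjoint and contain no observation time.

*Case $\kappa=1$.* A window of half-width $\epsilon$ with profile $\phi$ acts by the flow of $\epsilon F(y,p,\phi(s))$ over $s\in[-1,1]$. The remaining pieces of the trajectory are autonomous flows over times affine in $\epsilon$. The observed trajectory is therefore a function $Y(p,\epsilon)$ with bounded $C^{N+2}$ norm near $\epsilon=0$. Apply Lemma B.4 with $\epsilon=\eta$.

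*Case $\kappa\ge2$.* At each jump, apply Lemma B.3 with $k=\kappa N-1$. Choose the $c_n$ close enough to $1$ for all jumps.

Fix a normalized jump and write $F=\sum u^if_i$. Let $\mathrm{ev}$ substitute the operator $\eta f_i\cdot\nabla_y$ for $e_i$. Let $\Phi_\phi$ be the flow across the window with profile $\phi$. Iterating the fundamental theorem of calculus gives the Chen–Fliess formula
$$g\circ\Phi_\phi=\mathrm{ev}(E_k(\phi))\,g+O(\eta^{k+1}).\tag{5}$$
The error is in $C^1(y,p)$, provided the derivatives of $g$ of orders $1$ to $k+2$ are bounded.

Since $A$ is a Lie element with no words shorter than $\kappa$, we have $\mathrm{ev}(A)=\eta^\kappa V$ for a vector field $V$ bounded in $C^{r-k+1}$, uniformly in $\eta$. In $C^1$, its flow satisfies
$$e^{c\eta^\kappa V}=\sum_{i<N}\frac{(c\eta^\kappa V)^i}{i!}\,\mathrm{id}+O(\eta^{\kappa N}).$$
Apply (5) with $\phi=H$ to this finite sum, and with $\phi=\phi_c$ to $g=\mathrm{id}$. The assumption $r\ge11N$ supplies the required derivatives. By Lemma B.3, the two expansions agree through degree $k$. Hence
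$$\Phi_{\phi_c}=e^{c\eta^\kappa V}\circ\Phi_H+O(\eta^{\kappa N})\quad\text{in }C^1.\tag{6}$$

Define $Y(p,\epsilon)$ by running the system with the true input $S$ and applying the time-$\epsilon$ flow of the corresponding $V$ at the end of each window. This function is bounded in $C^{N+2}$ uniformly in $\eta$, and $Y(\cdot,0)=Y_S$. Composing (6) over the finitely many windows verifies the hypothesis of Lemma B.4 with $\epsilon=\eta^\kappa$. Therefore $\|\hat p-p_{\rm o}\|=O(h^{\kappa N})$. ∎

## C. Lower Error Estimates

The analysis has three steps.

**Step C.1 (Detecting smoothness).** We build a state whose final value is zero for $S$ and at least $ch^\kappa$ for every admissible input (Lemma C.1).

**Step C.2 (Hiding the parameter).** We shift the parameter by a random polynomial of this state.

**Step C.3 (The heat hierarchy).** We repeat the construction with two states adapted to the heat kernel.

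Normalize a jump with exponent $\kappa$. Choose $\delta>0$ so that $[-2\delta,2\delta]$ contains no other jump and neither end of the time interval. Let $0\le\chi\le1$ be smooth, equal to $1$ on $[-\delta,\delta]$, and supported in $(-2\delta,2\delta)$. Let $\dot\beta=u$, with a fixed initial value chosen so that $\beta=t_+$ on $[-2\delta,2\delta]$ when $u=S$.

**Lemma C.1.** *There is a smooth system with states $(t,\beta,B,z)$, of degree at most $d$ in $u$, whose trajectories are uniformly bounded over all $I$-valued inputs. The state $z$ is constant after time $2\delta$. Its final value $z(u)$ satisfies $z(S)=0$ and, for small $h$,*
$$z(u)\ge c\,h^\kappa\qquad\text{for every admissible input }u.$$

*Proof.* Fix a small $\nu\le\delta/16$. Call $u$ *close* if $|\beta-t_+|\le\nu$ on $[-2\delta,2\delta]$.

Let $\omega$ be smooth, positive on $0<|t|<2\delta$, zero elsewhere, and flat at $0$. Then $\omega(t)(\beta-t_+)^2$ is smooth in $(t,\beta)$. Its time integral $z_0$ is nonnegative and vanishes for $S$. Since $\beta-t_+$ is uniformly Lipschitz, $z_0\ge c$ for every input that is not close.

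For a close input, the mean of $u$ is at most $1/4$ on $[-\delta/2,0]$ and at least $3/4$ on $[0,\delta/2]$. An admissible close input therefore takes the value $1/2$ in $[-\delta/2,\delta/2]$. By the slope bound, $1/4\le u\le3/4$ on an interval $\Delta\subset[-\delta,\delta]$ of length $\ell\asymp h$.

On $\Delta$, the functions $\alpha$, $\beta$ and, when defined, $\theta$ have derivatives at least $1/4$. Each has absolute value below $\ell/80$ on a set of length at most $\ell/10$. Thus
$$|\alpha|,\ |\beta|,\ |\theta|\ge\ell/80\quad\text{on at least half of }\Delta.\tag{7}$$

Define a density $q$ as follows. The state $B$ starts at zero and is used only when $\kappa=2$.

| $\kappa$ | $q$ |
|---|---|
| 1 | $g_-(u)\,g_+(u)$ |
| 2 | $B\,g_+(u)$, where $\dot B=\chi\, g_-(u)$ |
| 3 | $\alpha^2u$ if $\sigma_-=0$, and $\beta^2(1-u)$ if $\sigma_+=0$ |
| 4 | $v^2\,(2\lvert\theta\rvert\dot\theta-\theta\dot x)$, where $v=x-\lvert\theta\rvert$ |
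| 5 | $\alpha^2\beta^2$ |

In every row, $\chi q=0$ almost everywhere for $u=S$, and $q\ge0$ for $I$-valued inputs. For $\kappa=4$, nonnegativity follows from (3) and $\Lambda\le2$.

For admissible close inputs, we claim that $\int\chi q\ge c\ell^\kappa$.

- For $\kappa=1$, we have $q\ge c$ on $\Delta$.
- For $\kappa=2$, we have $B\ge c\ell$ on the second half of $\Delta$.
- For $\kappa=3$ and $\kappa=5$, use (7).
- For $\kappa=4$, we have $|\dot x|\le\dot\theta$ on $\Delta$, so $q\ge|\theta|v^2/4$ there. Since $v$ equals $-2\lambda\alpha$ or $2\beta$, (7) applies again.

When $\kappa\ne4$, the integrand is smooth and has degree at most $d$ in $u$. In these cases set $z_1=\int\chi q$.

When $\kappa=4$, we must remove the singularity at $\theta=0$. Put $\Psi=\theta v^3/3-\theta|\theta|^3/6$. Direct differentiation gives $q=(x^3/3-\theta^2x)\dot\theta-\dot\Psi$. Therefore
$$\int\chi q\,dt=\int\Big[\chi\Big(\frac{x^3}3-\theta^2x\Big)\dot\theta+\dot\chi\,\Psi\Big]dt.\tag{8}$$
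If $\nu$ is small, close inputs satisfy $|\theta|\ge\theta_0:=\min(1,\lambda)\delta/2$ on the support of $\dot\chi$. Replace $\Psi$ by a smooth function of $(\theta,x)$ that agrees with it for $|\theta|\ge\theta_0$, and let $z_1$ be the resulting right side of (8). Its integrand is smooth, and it is affine in $u$ because $\dot\theta=u+\lambda(1-u)$. For close inputs, including $S$, we still have $z_1=\int\chi q$.

In all cases, $z_1$ is uniformly bounded. Take $z=z_1+Cz_0$, with $C$ so large that $z\ge1$ for inputs that are not close. ∎

**Proof of the lower bound in Theorem 3.1.** Fix an interior point $p_*\in P$ and a unit vector $\mathbf n\in\mathbb R^{d_p}$. Let $\zeta$ be smooth, with integral $1$ and support between $2\delta$ and the final time. For a polynomial $\Pi$, append to the system of Lemma C.1 a state $\mathbf w$ that starts at zero and satisfies
$$\dot{\mathbf w}=\zeta(t)\big(p+\Pi(z)\,\mathbf n\big).\tag{9}$$
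Generate exact data from $S$ and the parameter $p_{\rm o}=p_*-\Pi(0)\mathbf n$. These data do not depend on $\Pi$. The final observation alone gives $L_S(p)\ge\|p-p_{\rm o}\|^2/N_{\rm o}$.

Let $\Pi$ have degree at most $N$, with coefficient vector in the cube $\mathcal Q=[-\epsilon,\epsilon]^{N+1}$ for a small fixed $\epsilon$. Translate the initial state to zero, and cut off the vector field in $(y,p)$ outside a neighborhood of all trajectories. For large $R$, all these models satisfy Assumption 4.1.

Draw the coefficients uniformly from $\mathcal Q$, and fix the seed of the scheme. Extend the scheme measurably to coefficients outside $\mathcal Q$. The answer to $u_n$ depends on $\Pi$ only through $\Pi(z_n)$, where $z_n=z(u_n)\ge ch^\kappa$. Define $\gamma_1,\dots,\gamma_{N+1}$ by successive division:
$$\Pi_0=\Pi,\qquad \Pi_{n-1}(z)=\gamma_n+(z-z_n)\Pi_n(z),\qquad \Pi_N=\gamma_{N+1}.$$
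By induction, the first $n$ answers are functions of $\gamma_1,\dots,\gamma_n$, even if nodes repeat. So $z_n$ is determined by $\gamma_1,\dots,\gamma_{n-1}$. For fixed values of these, the map $\Pi_{n-1}\mapsto(\gamma_n,\Pi_n)$ is linear with determinant $1$. By Fubini's theorem, $\Pi\mapsto\gamma$ is a bijection that preserves Lebesgue measure.

Condition on $\gamma_1,\dots,\gamma_N$. This fixes $\hat p$ and all the $z_n$, and
$$\Pi(z)=(\text{a fixed polynomial})+\gamma_{N+1}\prod_{n=1}^N(z-z_n).$$
Conditionally, $\gamma_{N+1}$ is uniform on the interval where this line lies in $\mathcal Q$.

The coefficients of the product are bounded by a constant $C_1$. So the interval has length at least $\epsilon/C_1$ whenever the line meets $\frac12\mathcal Q$, which has probability at least $2^{-N-1}$. A uniform variable on an interval has mean distance at least a quarter of the length from any fixed number. Hence
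$$\mathbb E\|\hat p-p_{\rm o}\|\ge2^{-N-1}\,\frac{\epsilon}{4C_1}\,(ch^\kappa)^N .$$
Average over the seed. The worst case over the class is at least this average. ∎

**Proof of Proposition 3.2.** Let $\dot B=\chi u$, with $B$ starting at zero. Let $\chi_1$ be a cutoff equal to $1$ near zero and supported in $(-\delta,\delta)$. Define
$$z'=\int\chi\,t\,(H-u)\,dt,\qquad z''=\int\chi_1\,(B^2-t_+^2)\,dt .$$
Up to additive constants, these are final states of a smooth system affine in $u$. Both vanish for $S$.

On the support of $\chi$, the normalized heat input is $K_\tau*H+O(e^{-c/\tau})$. Scaling gives
$$z'=\tau+O(e^{-c/\tau}),\qquad z''=c_*\tau^{3/2}+O(e^{-c/\tau}),$$
where $c_*=\int\big((K_1*t_+)^2-t_+^2\big)\,dt$. This constant is positive by Jensen's inequality.

Put $\xi_n=\sqrt{n/N}$ for $1\le n\le N$, and $\xi_0=-(\sum_{n\ge1}\xi_n^{-1})^{-1}$. The polynomial $\prod_{n=0}^N(\xi-h\xi_n)$ has no linear term. It therefore equals $\Pi(\xi^2,c_*\xi^3)$ for a polynomial $\Pi$ of bounded degree with bounded coefficients, and $|\Pi(0,0)|\asymp h^{N+1}$.

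At the $N$ heat inputs, $\Pi(z',z'')$ is exponentially small in $h^{-2}$, while the values of $z'$ are separated by at least $ch^2$. Subtracting a Lagrange polynomial in $z'$ with exponentially small coefficients makes all $N$ values exactly zero.

Now compare the model (9), built with this $\Pi(z',z'')$, to the model built with $\Pi=0$. For large $R$ and small $h$, both satisfy Assumption 4.1. They have the same data and give the same $N$ answers. Their true parameters differ by at least $ch^{N+1}$, so every predictor has expected error at least half of this on one of them. ∎
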